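\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{properties}[theorem]{Properties}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\eu}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Compactly supported bi-Lipschitz maps of $\R^2$ and $\R^3$\\ are flows of time-dependent $W^{1,\exp}$ vector fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

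\begin{document}
\maketitle

\begin{abstract}
We ask which velocity fields are needed to generate bi-Lipschitz transformations in flow-based image registration. Consider a bi-Lipschitz transformation of a bounded Lipschitz domain in two or three dimensions that is isotopic to the identity with compact support. We prove that it is the time-one map of a time-dependent vector field whose gradient is exponentially integrable, uniformly in time. The bound depends only on the domain, the support and the bi-Lipschitz constant. The space $W^{1,\exp}$, which Haubner and Clason obtained by relaxing a Lipschitz regularization, therefore generates all of these transformations. Lipschitz fields do not suffice in either dimension, and in the plane no Young function of superexponential growth can replace the exponential. The main tool is a construction that inserts a localized deformation into a running flow at linear cost. We deduce exact matching of bounded images related by such a transformation, and an integral version of the factorization into maps of small distortion.
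\end{abstract}

\section{Introduction}

Flow-based methods for image registration optimize over velocity fields, so the control space decides which transformations are available. For smooth control spaces nothing is lost in this way. Bruveris and Vialard \cite{BV} showed that, for $s>d/2+1$, the flows of time-dependent $H^s$ fields fill the identity component of the group of $H^s$ diffeomorphisms. These transformations are continuously differentiable. To allow for kinks, Haubner and Clason \cite{HC} take the bi-Lipschitz maps as the desired class. They control the transport equation
\begin{equation}\label{eq:transport}
 \partial_t\phi+b\cdot\nabla\phi=0\quad\text{in }(0,T)\times\Omega,\qquad \phi(0,\cdot)=\phi_0,
\end{equation}
as in \cite{BIK,JU}, with a $W^{1,\infty}$ regularization of the velocity. They then smooth the essential suprema in the norm, which leads to the Orlicz--Sobolev space $W_0^{1,\exp}(\Omega)^d$. Its elements $v$ vanish on $\partial\Omega$ and satisfy $\int_\Omega\exp(|Dv|/\gamma)\dd x<\infty$ for some $\gamma>0$. Their registration problem uses stationary fields, while their theory for \eqref{eq:transport} covers time-dependent ones.

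Lipschitz fields generate bi-Lipschitz maps. This work addresses the converse question: how large must a space of time-dependent fields be to generate all bi-Lipschitz maps? We show that $W^{1,\infty}$ is too small and that $W^{1,\exp}$ is large enough.

Throughout, $d\in\{2,3\}$ and $\Omega\subset\R^d$ is a bounded Lipschitz domain. For $\gamma>0$, let $\mathcal V_\gamma$ be the set of Borel fields $b:[0,1]\times\R^d\to\R^d$ that vanish for $x$ outside some compact subset of $\Omega$, are continuous and weakly differentiable in $x$, and satisfy
\begin{equation}\label{eq:V}
 \frac1{|\Omega|}\int_\Omega\exp\big(\gamma^{-1}|Db(t,x)|\big)\dd x\le2\qquad\text{for all }t\in[0,1].
\end{equation}
Such a field has a unique classical flow $X^b_t$, which consists of homeomorphisms. We set $\mathcal G_\gamma\coloneqq\{X_1^b: b\in\mathcal V_\gamma\}$.

For a compact set $K\subset\Omega$ and $L\ge1$, let $\mathcal B(K,L)$ be the set of $L$-bi-Lipschitz homeomorphisms of $\R^d$ that equal the identity outside $K$ and are \emph{compactly isotopic to the identity in $\Omega$}. This means that they can be joined to the identity by a continuous path of homeomorphisms, all equal to the identity outside one compact subset of $\Omega$. Every element of $\mathcal G_\gamma$ has this property. For convex $\Omega$ it is automatic by the Alexander trick $t\mapsto tf(\cdot/t)$, with the origin placed in $\Omega$.

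\begin{theorem}[reachability]\label{thm:main}
Let $d\in\{2,3\}$, let $K\subset\Omega$ be compact, and let $L\ge1$. There is $\gamma_0=\gamma_0(\Omega,K,L)$ such that $\mathcal B(K,L)\subset\mathcal G_{\gamma_0}$.
\end{theorem}

\begin{theorem}[smaller control spaces]\label{thm:sharp}
There are $K$, $L$ and $f\in\mathcal B(K,L)$ with the following property.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $d=2$. If $f$ is the time-one map of $b\in L^1((0,1),W_0^{1,\exp}(\Omega)^2)$ and $\exp(|Db(t,\cdot)|/\gamma)\in L^1(\Omega)$ for a.e.\ $t$, then $\gamma\ge c_0$, where $c_0>0$ is an absolute constant.
\item Let $d=3$. Then $f$ is not the time-one map of any $b\in L^1((0,1),W_0^{1,\infty}(\Omega)^3)$.
\end{enumerate}
\end{theorem}

By (i), the planar case of Theorem~\ref{thm:main} fails if the exponential is replaced by a Young function $\Phi$ with $s^{-1}\ln\Phi(s)\to\infty$ as $s\to\infty$. It also fails for Lipschitz fields. We do not determine the optimal Orlicz class for $d=3$. The constant $\gamma_0$ comes from compactness arguments and is not explicit, and no regularity in time is asserted.

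In the plane, Theorem~\ref{thm:main} is classical except for the condition on the support. Deforming the Beltrami coefficient to zero \cite{AB} writes a quasiconformal map as the flow of a field with bounded $\bar\partial$-derivative, see \cite{Reimann}. The gradient of such a field lies in $\mathrm{BMO}$ and is locally exponentially integrable. This method is not available for $d=3$, which is the main case of the theorem. For the opposite direction, the regularity of flows of $W^{1,\exp}$ fields, see \cite{ANS}.

The question is closely related to the factorization problem, which asks whether a bi-Lipschitz map is a composition of maps with bi-Lipschitz constant close to one. To our knowledge this is open for $d=2$ and $d=3$. Freedman and He \cite{FH} studied it for the logarithmic spiral, and Fletcher and Markovic \cite{FM} factored diffeomorphisms of spheres. McMillan \cite{McMillan} showed that the quasiconformal analogue fails on some closed manifolds of dimension at least five. The closest general result is due to David, Romney and Schul \cite{DRS}. In every dimension, they find a composition of maps of small distortion that agrees with a given bi-Lipschitz map of a cube outside a set of small measure. For maps in $\mathcal B(K,L)$, Theorem~\ref{thm:main} gives a factorization that holds at every point, with $n$ factors whose distortion is small outside sets of measure exponentially small in $n$ (Corollary~\ref{cor:factor}).

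Our proof has two parts. The first produces a Lipschitz field that reaches $f$ in infinite time and that, after time $m$, is supported in a set of measure $O(\eu^{-cm})$. It combines the finiteness method of Carleson \cite{Carleson} and Tukia and V\"ais\"al\"a \cite{TV} with a stopping time argument in the style of David and Semmes \cite{DS}; such an argument is also used in \cite{DRS}. At time $m$ the $W^{1,\exp}$ norm of this field is $O(1/m)$. This bound is not integrable, so rescaling time does not prove the theorem. The second part, which contains the main new idea, rearranges the motion so that infinitely many of its stages run simultaneously.

\subsection*{Overview}
Section~\ref{sec:framework} proves that a flow on $[0,\infty)$ with three properties can be replaced by a $W^{1,\exp}$ flow on $[0,1]$. Section~\ref{sec:smoothing} approximates a bi-Lipschitz map by diffeomorphisms on all scales; this is where $d\le3$ is essential. Section~\ref{sec:main} verifies the three properties and proves Theorem~\ref{thm:main}. Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}, and Section~\ref{sec:consequences} gives the consequences for registration and factorization.

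\section{Conceptual framework}\label{sec:framework}

Balls are open, $A^{+s}\coloneqq\{x:\dist(x,A)<s\}$, and $|\cdot|$ denotes the operator norm of a matrix. Products of maps are compositions. A \emph{Lipschitz field} on an interval $I$ is a bounded Borel field $v$ with bounded spatial support and $\Lip(v)\coloneqq\sup_t\Lip(v(t,\cdot))<\infty$. We write $U_t,V_t,W_t$ for the flows of $u,v,w$, starting from the identity at the left endpoint of $I$. The transition maps $V_tV_s^{-1}$ are $\exp(|t-s|\Lip(v))$-bi-Lipschitz. We often use that a sum of $\beta$-Lipschitz functions that vanish outside pairwise disjoint open sets is $\beta$-Lipschitz.

Let $v\in W_0^{1,\exp}(\Omega)^d$ be extended by zero and put $S=\int_\Omega\exp(|Dv|/\gamma)\dd x$. Then $\|Dv\|_{L^p}\le\gamma pS^{1/p}$. Morrey's inequality with $p=\ln(1/r)$ gives
\begin{equation}\label{eq:loglip}
 |v(x)-v(y)|\le C_d\,\gamma\,S^{1/\ln(1/r)}\,r\ln(1/r)\qquad\text{for }0<r=|x-y|\le\eu^{-d-1}.
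\end{equation}
By Osgood's criterion, fields in $L^1((0,1),W_0^{1,\exp}(\Omega)^d)$ thus have unique continuous flows. If continuous-in-space fields converge uniformly to $b\in\mathcal V_\gamma$, their trajectories converge uniformly to those of $b$, by Arzel\`a--Ascoli and uniqueness. Reversal and concatenation in time give
\begin{equation}\label{eq:group}
 \mathcal G_\gamma^{-1}=\mathcal G_\gamma,\qquad \mathcal G_\gamma\,\mathcal G_{\gamma'}\subset\mathcal G_{\gamma+\gamma'}.
\end{equation}
A Lipschitz field $v$ on $[0,1]$ with compact support in $\Omega$ and $\Lip(v)\le\alpha$ lies in $\mathcal V_{2\alpha}$.

We consider a Lipschitz field $u$ on $[0,\infty)$, a number $M\ge1$ and a compact set $K'\subset\Omega$ with the following properties.

\begin{properties}[bounded rate, bounded distortion, shrinking support]\leavevmode
\begin{enumerate}[label=(\textsc{p}\arabic*)]
\item\label{p1} $\Lip(u)\le1$.
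\item\label{p2} All transition maps $U_tU_s^{-1}$ are $M$-bi-Lipschitz.
\item\label{p3} For each $m\in\mathbb N_0$ there is a $1$-Lipschitz function $\rho_m\ge0$ that vanishes outside $K'$, such that $|u(t,\cdot)|\le\rho_m$ for $t\ge m$ and $|\{\rho_m>0\}|\le M\eu^{-m/M}$.
\end{enumerate}
\end{properties}

A $1$-Lipschitz function $\rho\ge0$ is positive on $B(x,\rho(x))$, so
\begin{equation}\label{eq:sup}
 \sup\rho\le|\{\rho>0\}|^{1/d}.
\end{equation}
Hence $U_t$ converges uniformly to an $M$-bi-Lipschitz homeomorphism $U_\infty$ as $t\to\infty$.

\begin{theorem}\label{thm:framework}
Let \ref{p1}--\ref{p3} hold. Then $U_\infty\in\mathcal G_\gamma$ for some $\gamma=\gamma(\Omega,K',M)$.
\end{theorem}

\subsection{Localization}

A \emph{gauge} is a bounded function $\rho:\R^d\to[0,\infty)$ with bounded support. For $k\ge1$ we define its enlargement
\[
 \rho^{[k]}(x)\coloneqq\sup_{y}\big(k\rho(y)-|x-y|\big)^+ .
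\]
It is a $1$-Lipschitz gauge, increasing in $\rho$ and $k$. If $G$ is a $\lambda$-bi-Lipschitz homeomorphism, the definition gives
\begin{equation}\label{eq:gauge}
 k\rho\le\rho^{[k]},\qquad(\rho^{[k]})^{[l]}\le\rho^{[kl]},\qquad(\rho\circ G^{-1})^{[k]}\circ G\le\rho^{[\lambda k]}.
\end{equation}
The set $\{\rho^{[k]}>0\}$ is the union of the balls $B(y,k\rho(y))$. Vitali's covering lemma therefore shows that
\begin{equation}\label{eq:vitali}
 |\{\rho^{[k]}>0\}|\le(5k)^d\,|\{\rho>0\}|\qquad\text{if $\rho$ is $1$-Lipschitz}.
\end{equation}

\begin{definition}
A map is \emph{$(\beta,\rho)$-elementary} if it is the time-one map of a Lipschitz field $u$ on $[0,1]$ with $\Lip(u)\le\beta$ that vanishes outside a countable union of balls $B(z,r_z)$, where $r_z\le\rho(z)$ and the balls $B(z,2r_z)$ are pairwise disjoint.
\end{definition}

The next lemma is a quantitative relative of the fragmentation lemma of Palis and Smale \cite{PS}. Its important feature is that the distortion $\lambda$ affects only the supports of the factors, and not their Lipschitz bounds.

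\begin{lemma}[localization]\label{lem:loc}
There is $N=N(d)$ such that the following holds with $C_0=240$. Let $w,w'$ be Lipschitz fields on $[0,1]$ with $\Lip(w),\Lip(w')\le\beta$, where $\beta\ge1$. Assume that each $W_t$ is $\lambda$-bi-Lipschitz and that
\[
 |(w'-w)(t,W_t(x))|\le\rho(x)\qquad\text{for all }t,x
\]
with a gauge $\rho$. Then $W_1^{-1}W_1'$ is a composition of $N$ maps that are $(C_0\beta,\rho^{[C_0\lambda]})$-elementary.
\end{lemma}

\begin{proof}
\emph{Step 1: covering.} Put $\sigma=\rho^{[C_0\lambda]}$, so that $\rho\le\sigma/(C_0\lambda)$. Let $O=\{\sigma>0\}$. For $z\in O$ write $r_z=\sigma(z)/100$ and $jB_z=B(z,jr_z)$. On $20B_z$ we have $80r_z\le\sigma\le120r_z$. Choose $Z\subset O$ maximal such that the balls $\frac14B_z$, $z\in Z$, are disjoint. Then the balls $B_z$ cover $O$. Intersecting balls $20B_z$ have comparable radii, so each meets at most $N-1$ others, with $N=N(d)$. We can thus split $Z$ into $Z_1,\dots,Z_N$ such that the balls $20B_z$, $z\in Z_i$, are disjoint for each $i$.

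\emph{Step 2: factorization.} Let $\chi_0=0$ and
\[
 \chi_i(x)=\sup_{z\in Z_1\cup\dots\cup Z_i}\min\big\{1,(2-|x-z|/r_z)^+\big\},\qquad w^i=w+(\chi_i\circ W_t^{-1})(w'-w),
\]
where an empty supremum is zero. Then $w^0=w$ and $w^N=w'$. On $O$ we have $|\nabla\chi_i|\le120/\sigma$. Hence $w^i-w$ is locally $(2\beta+\frac12)$-Lipschitz on $W_t(O)$. It is continuous and vanishes elsewhere, so $\Lip(w^i)\le4\beta$.

For fixed $x$ and $i$, consider the Lipschitz curve $y(t)=W_t^{-1}W_t^i(x)$. For $h>0$,
\[
 W_{t+h}(y(t+h))-W_{t+h}(y(t))=\int_t^{t+h}w^i(s,W_s(y(s)))-w(s,W_s(y(t)))\dd s .
\]
Dividing by $h$ and letting $h\to0$ gives $|\dot y|\le\sigma(y)/C_0$ a.e. This is at most $r_z/2$ in $20B_z$. Therefore, for $j\le10$,
\begin{equation}\label{eq:stay}
 \text{if $y(t)\in jB_z$ for one $t$, then $y(t)\in(j+\tfrac12)B_z$ for all $t$.}
\end{equation}
Set $g_i=(W_1^{i-1})^{-1}W_1^i$, so that $W_1^{-1}W_1'=g_1\cdots g_N$. The fields $w^{i-1}$ and $w^i$ differ only on the sets $W_t(2B_z)$ with $z\in Z_i$, and \eqref{eq:stay} gives
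\begin{equation}\label{eq:incl}
 W_t(2B_z)\subset W_t^{i-1}(3B_z).
\end{equation}
Thus $g_i$ is the identity outside the balls $3B_z$, $z\in Z_i$. Applying \eqref{eq:stay} twice also shows $g_i(3B_z)\subset4B_z$.

\emph{Step 3: localized fields.} Fix $i$. For $z\in Z_i$ let $T_t^z(x)=z+\eu^{-5\beta t}(x-W_t(z))$. For $l\in\{i-1,i\}$, the maps $T_t^zW_t^l$ form the flow of
\[
 \tilde w^l_z(t,x)=-5\beta(x-z)+\eu^{-5\beta t}\big[w^l(t,(T_t^z)^{-1}x)-w(t,W_t(z))\big].
\]
This field is $9\beta$-Lipschitz and $|\tilde w^l_z(t,z)|\le r_z$. On $\partial(4B_z)$ its radial component is at most $(-20\beta+16\beta+1)r_z<0$, so $4B_z$ is forward invariant. Let $\zeta_z=\min\{1,(5-|\cdot-z|/r_z)^+\}$ and $\hat w^l=\sum_{z\in Z_i}\zeta_z\tilde w_z^l$. Then $\Lip(\hat w^l)\le55\beta$, and $\hat W^l_t=T_t^zW_t^l$ on $4B_z$.

We claim that $\hat W_1^i=\hat W_1^{i-1}g_i$. On $3B_z$ this follows from $g_i(3B_z)\subset4B_z$. By \eqref{eq:incl}, the fields $\hat w^{i-1}$ and $\hat w^i$ differ only within the sets $\hat W_t^{i-1}(3B_z)$. A point outside all the balls $3B_z$ therefore has the same trajectory under both, which proves the claim.

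Hence $g_i$ is generated by running $\hat w^i$ forward and then $\hat w^{i-1}$ backward, each at double speed. This field is $110\beta$-Lipschitz and vanishes outside the balls $5B_z$. These have disjoint doubles and radii at most $\sigma(z)$.
\end{proof}

\subsection{Insertion into a running flow}

Given a flow with end map $V$ and a localized map $g$, we want to generate $Vg$ while changing the field only on a small set. Concatenation would speed up the field everywhere. Transporting the field of $g$ by the flow would multiply its gradient by the distortion of the flow, even if the flow were linear. Instead, we execute each elementary factor of $g$ inside balls that are kept round. Passing from one family of balls to the next is a problem of the same type on a shorter interval, with a cost that does not depend on $g$. This leads to a recursion along a Cantor set of times.

Let $P=2N+1$. Split a half-open interval $I$ into consecutive half-open intervals $I_0,\dots,I_{2N}$ of length $|I|/P$, and define
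\[
 \mathcal C_0(I)=I,\qquad\mathcal C_{n+1}(I)=\bigcup_{i=0}^N\mathcal C_n(I_{2i}).
\]
These sets decrease in $n$.

\begin{lemma}[insertion]\label{lem:ins}
There are $C_1,C_2$, depending only on $d$, with the following property. Let $n\in\mathbb N_0$ and $\alpha\ge P^n$. Let $v$ be a Lipschitz field on $I$ with end map $V$, such that $|I|\Lip(v)\le\alpha$ and $v(t,\cdot)=0$ for $t\in\mathcal C_n(I)$. Let $g$ be a composition of $N$ maps that are $(\beta,\rho)$-elementary. Then there is a Lipschitz field $v'$ on $I$ with end map $Vg$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|I|\Lip(v')\le\max\{7\alpha+P\beta,\ C_1\alpha\}$,
\item $v'(t,\cdot)=v(t,\cdot)$ outside $V_t(\{\rho^{[\exp(C_2\alpha)]}>0\})$ for all $t\in I$,
\item $v'(t,\cdot)=0$ for $t\in\mathcal C_{n+1}(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $C_1=7+14C_0P^2$, and choose $C_2$ such that $12C_0\alpha\eu^{2\alpha}\le\exp(C_2\alpha/2)$ for all $\alpha\ge1$. We may assume $I=[0,1)$. Write $g=g_N\cdots g_1$, where $g_i$ is generated by a field $u^i$ with associated balls $B(z,r_z)$, $z\in Z_i$. We use induction on $n$. If $n=0$, then $v=0$. We run $u^i$ at $P$-fold speed on $I_{2i-1}$ and set $v'=0$ on the other intervals. Now let $n\ge1$.

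\emph{Step 1: keeping balls round.} For $z\in Z_i$ let $T_t^z(x)=V_t(z)+\eu^{-\alpha t}(x-z)$. Since $V_t^{-1}$ is $\eu^{\alpha t}$-Lipschitz,
\begin{equation}\label{eq:round}
 T_t^z(B(z,2r_z))\subset V_t(B(z,2r_z)).
\end{equation}
For fixed $i$ and $t$ these balls are therefore disjoint. With $\zeta_z=\min\{1,(2-|\cdot-z|/r_z)^+\}$, define
\[
 p^i(t,x)=v(t,x)+\sum_{z\in Z_i}\zeta_z\big((T_t^z)^{-1}x\big)\big[v(t,V_t(z))-\alpha(x-V_t(z))-v(t,x)\big].
\]
The bracket is $2\alpha$-Lipschitz and vanishes at $V_t(z)$, so $\Lip(p^i)\le7\alpha$. The flow $\Pi_t^i$ of $p^i$ equals $T_t^z$ on $B(z,r_z)$. By \eqref{eq:round}, $|(p^i-v)(t,V_t(x))|$ is at most $4\alpha r_z$ for $x\in B(z,2r_z)$ and is zero outside these balls. Since $r_z\le\rho(z)$ and $\alpha\ge1$,
\begin{equation}\label{eq:pv}
 |(p^i-v)(t,V_t(x))|\le\rho^{[6\alpha]}(x).
\end{equation}
We also set $p^0=p^{N+1}=v$.

\emph{Step 2: odd intervals.} Write $I_{2i-1}=[s_i,t_i)$ for $1\le i\le N$, and put $t_0=0$, $s_{N+1}=1$. On $I_{2i-1}$ we want the new flow to be
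\begin{equation}\label{eq:newflow}
 V_t'=\Pi_t^i\,U^i_{P(t-s_i)}\,g_{i-1}\cdots g_1 .
\end{equation}
The flow $U^i$ preserves each ball $B(z,r_z)$, and $\Pi_t^i$ is a homothety there. So the velocity of \eqref{eq:newflow} is
\[
 v'(t,x)=p^i(t,x)+P\eu^{-\alpha t}u^i\big(P(t-s_i),(T_t^z)^{-1}x\big)\qquad\text{for }x\in T_t^z(B(z,r_z)),
\]
and $v'=p^i$ elsewhere. We take this as the definition of $v'$. It is $(7\alpha+P\beta)$-Lipschitz and equals $v$ outside $V_t(\{\rho^{[2]}>0\})$.

\emph{Step 3: even intervals.} Let $0\le i\le N$. To connect the maps \eqref{eq:newflow} with each other, with $V_0'=\id$ and with $V_1'=V_1g$, the flow over $I_{2i}=[t_i,s_{i+1})$ must have the end map
\[
 \Pi^{i+1}_{s_{i+1}}(\Pi^i_{t_i})^{-1}\eqqcolon V_{s_{i+1}}V_{t_i}^{-1}h_i .
\]
Let $w'$ be the field on $[0,1]$ that first runs $p^i$ backward from $t_i$ to $0$ and then runs $p^{i+1}$ forward from $0$ to $s_{i+1}$, each at constant speed in time $\frac12$. Define $w$ in the same way with $v$ in place of both fields. Then $h_i=W_1^{-1}W_1'$ and $\Lip(w),\Lip(w')\le14\alpha$. Each $W_\tau$ has the form $V_tV_{t_i}^{-1}$ and is $\eu^\alpha$-bi-Lipschitz. By \eqref{eq:pv},
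\[
 |(w'-w)(\tau,W_\tau(x))|\le\tilde\rho(x)\coloneqq\rho^{[12\alpha]}(V_{t_i}^{-1}(x)).
\]
Lemma~\ref{lem:loc} writes $h_i$ as a composition of $N$ maps that are $(14C_0\alpha,\tilde\rho^{[C_0\eu^\alpha]})$-elementary.

We define $v'$ on $I_{2i}$ by the induction hypothesis, applied to $v|_{I_{2i}}$ and $h_i$ with the parameters $n-1$ and $\alpha/P$. On this interval,
\[
 \Lip(v')\le P\max\{7\alpha/P+14PC_0\alpha,\ C_1\alpha/P\}=C_1\alpha,
\]
and $v'$ vanishes on $\mathcal C_n(I_{2i})$. This gives (i) and (iii). By \eqref{eq:gauge}, $v'=v$ outside $V_t(\{\rho^{[k]}>0\})$, where
\[
 k=12\alpha\cdot\eu^\alpha\cdot C_0\eu^\alpha\cdot\exp(C_2\alpha/P)\le\exp(C_2\alpha).
\]
This gives (ii).
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem~\ref{thm:framework}]
Let $\Lambda\ge P$ be an integer with $\Lambda^2\ge2C_1$. It will be enlarged below, depending only on $\Omega$, $K'$ and $M$. For $j\ge1$ put $G_j=U_{\Lambda^j}U_{\Lambda^{j+1}}^{-1}$, so that $U_{\Lambda^{j+1}}^{-1}=U_\Lambda^{-1}G_1\cdots G_j$.

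\emph{Step 1: separating odd and even blocks.} Let $O_j=G_1G_3\cdots$ be the product over the odd indices up to $j$. Set $H_j=G_j$ for odd $j$ and $H_j=O_{j-1}G_jO_{j-1}^{-1}$ for even $j$. By induction,
\begin{equation}\label{eq:parity}
 G_1G_2\cdots G_{2n}=(H_2H_4\cdots H_{2n})(H_1H_3\cdots H_{2n-1}).
\end{equation}
Let $j$ be even. The map $O_{j-1}^{-1}$ is obtained by running $u$ through the intervals $[\Lambda^i,\Lambda^{i+1}]$ with odd $i<j$. Let $w$ do this at constant speed during $[0,\frac12)$ and vanish afterwards. Let $w'$ equal $w$ on $[0,\frac12)$ and then run $u$ backward through $[\Lambda^j,\Lambda^{j+1}]$ at constant speed. Then $H_j=W_1^{-1}W_1'$. By \ref{p1}--\ref{p3}, both fields are $2\Lambda^{j+1}$-Lipschitz, each $W_t$ is $M^j$-bi-Lipschitz, and
\[
 |(w'-w)(t,W_t(x))|\le2\Lambda^{j+1}M^j\sigma_j(x),\qquad\sigma_j\coloneqq M^{-j}\rho_{\Lambda^j}\circ O_{j-1}^{-1}.
\]
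For odd $j$ the same holds with $w=0$ and with the identity in place of $O_{j-1}$. In both cases $\sigma_j$ is $1$-Lipschitz, vanishes outside $K'$, and satisfies
\[
 |\{\sigma_j>0\}|\le M^{jd+1}\exp(-\Lambda^j/M).
\]
By Lemma~\ref{lem:loc}, $H_j$ is a composition of $N$ maps that are $(2C_0\Lambda^{j+1},\sigma_j^{[k_j]})$-elementary, where $k_j=2C_0M^{2j}\Lambda^{j+1}$.

\emph{Step 2: successive insertion.} Put $\alpha_j=4PC_0\Lambda^{j+1}$ and $v_{-1}=v_0=0$. We construct fields $v_j$ on $I=[0,1)$ with $\Lip(v_j)\le\alpha_j$ that vanish on $\mathcal C_j(I)$. Given $v_{j-2}$, we obtain $v_j$ from Lemma~\ref{lem:ins} with $g=H_j$, $n=j-1$ and $\alpha=\alpha_{j-2}\ge P^{j-1}$. Indeed,
\[
 \Lip(v_j)\le C_1\alpha_{j-2}+2PC_0\Lambda^{j+1}\le\alpha_j .
\]
The time-one maps of $v_{2n}$ and $v_{2n-1}$ are the two factors in \eqref{eq:parity}.

Let $l_j=k_j\exp(C_2\alpha_{j-2})$. At each time, $v_j$ and $v_{j-2}$ differ only on the image of $\{\sigma_j^{[l_j]}>0\}$ under the flow of $v_{j-2}$. By \eqref{eq:vitali}, this image has measure at most
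\[
 \mu_j\coloneqq\exp(d\alpha_{j-2})\,(5l_j)^dM^{jd+1}\exp(-\Lambda^j/M).
\]
We have $\ln\mu_j\le C(\Lambda^{j-1}+(j+1)\ln\Lambda)-\Lambda^j/M$ with $C=C(d,M)$. Let $\epsilon=\frac12\dist(K',\partial\Omega)$. We fix $\Lambda$ so large that
\begin{equation}\label{eq:mu}
 \mu_j\le\exp\Big(-\frac{\Lambda^j}{2M}\Big)\le\epsilon^d\quad\text{for all }j\ge1,\qquad\sum_{j\ge1}\exp\Big(-\frac{\Lambda^j}{4M}\Big)\le|\Omega|.
\end{equation}
By \eqref{eq:sup}, $l_j\sup\sigma_j\le\mu_j^{1/d}\le\epsilon$, so $\{\sigma_j^{[l_j]}>0\}\subset(K')^{+\epsilon}$. If $v_{j-2}$ vanishes outside $(K')^{+\epsilon}$, its flow preserves this set. By induction, all $v_j$ vanish outside it.

\emph{Step 3: convergence.} By \eqref{eq:sup}, $|v_j-v_{j-2}|\le2\alpha_j\mu_j^{1/d}$, which is summable. So the fields of each parity converge uniformly. With $\gamma_1=16PC_0M\Lambda$ we have $\alpha_j/\gamma_1=\Lambda^j/(4M)$. Hence, at every time,
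\[
 \int_\Omega\exp(|Dv_j|/\gamma_1)\dd x\le\int_\Omega\exp(|Dv_{j-2}|/\gamma_1)\dd x+\exp\Big(-\frac{\Lambda^j}{4M}\Big).
\]
By \eqref{eq:mu}, all $v_j$ lie in $\mathcal V_{\gamma_1}$. So do both limits, by weak lower semicontinuity of the convex integral in \eqref{eq:V}. The two factors in \eqref{eq:parity} thus converge uniformly to elements of $\mathcal G_{\gamma_1}$. Since $U_\Lambda\in\mathcal G_{2\Lambda}$, \eqref{eq:group} yields $U_\infty\in\mathcal G_{2\Lambda+2\gamma_1}$.
\end{proof}

\section{Approximation of bi-Lipschit\texorpdfstring{}{}z maps by diffeomorphisms}\label{sec:smoothing}

\subsection{Results from geometric topology}

Diffeomorphisms are of class $C^\infty$. We use three classical theorems. The first is the relative form of the approximation theorem in dimensions at most three. The second is the local extension property that follows from the Edwards--Kirby deformation theorem.

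\begin{proposition}\label{prop:top}
Let $d\le3$ and $\epsilon>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{(\cite{Moise}, \cite[Sec.~6]{Munkres}; see also \cite{Hamilton})} If a homeomorphism $h$ of $\R^d$ is a smooth embedding near a closed set $A$, there is a diffeomorphism $h'$ of $\R^d$ with $h'=h$ on $A$ and $|h'-h|\le\epsilon$.
\item \textup{(\cite[Thm.~5.1]{EK})} Let $A\subset O\subset\R^d$ with $A$ compact and $O$ open. There is $\delta>0$ such that every topological embedding $h:O\to\R^d$ with $|h-\id|\le\delta$ agrees on $A$ with a homeomorphism $h'$ of $\R^d$ satisfying $|h'-\id|\le\epsilon$.
\item \textup{(\cite{Smale,Cerf})} Every compactly supported diffeomorphism of an open ball is joined to the identity by a smooth, compactly supported isotopy.
\end{enumerate}
\end{proposition}

\subsection{Extension and isotopy with uniform bounds}

We call a smooth map $\varphi$ on an open set \emph{$M$-regular} if $|D\varphi|$, $|(D\varphi)^{-1}|$ and $|D^2\varphi|$ are at most $M$. An \emph{$M$-regular isotopy} is a continuous, piecewise smooth path $(h_t)_{t\in[0,1]}$ of $M$-regular diffeomorphisms of $\R^d$ with $|\partial_th_t|,|\partial_tDh_t|\le M$. Compositions of regular maps or isotopies, and inverses of regular diffeomorphisms, are regular with controlled constants. The velocity field $\partial_th_t\circ h_t^{-1}$ of an $M$-regular isotopy is $M^2$-Lipschitz. Regularity \emph{at scale $r$} refers to $x\mapsto r^{-1}\varphi(rx)$. We recall that a proper local diffeomorphism of $\R^d$ is a diffeomorphism.

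The next three lemmas follow the finiteness method of \cite{Carleson,TV}. In each of them it matters that the required uniform closeness does not depend on $M$.

\begin{lemma}\label{lem:localext}
For $L\ge1$ and $s,\epsilon\in(0,1]$ there is $\delta>0$, and for each $M$ there is then $M'$, such that the following holds. Let $f$ be an $L$-bi-Lipschitz homeomorphism of $\R^d$ and $A\subset B(z,3)$. Let $\varphi:A^{+s}\to\R^d$ be injective and $M$-regular with $|\varphi-f|\le\delta$. Then there is an injective $M'$-regular map $\psi$ on $B(z,3)$ with $\psi=\varphi$ on $A$ and $|\psi-f|\le\epsilon$.
\end{lemma}

\begin{proof}
We may assume $z=0=f(0)$. Let $A_0$ be the union of those closed cubes of diameter $s/4$ in a fixed grid that meet $A$. There are finitely many possibilities, so we may fix $A_0$. Put $O=A_0^{+s/2}\subset A^{+s}$. Let $A_1$ and $A_2$ be the closures of $A_0^{+s/8}$ and $A_0^{+s/4}$. Fix a smooth cutoff $\chi$ that equals $1$ on $A_0$ and is supported in the interior of $A_1$.

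Choose $\delta$ so that Proposition~\ref{prop:top}(b) holds for $A_2\subset O$ with $L\delta$ and $\epsilon/(4L)$ in place of $\delta$ and $\epsilon$. For a pair $(f,\varphi)$ as in the statement, $f^{-1}\varphi$ then agrees on $A_2$ with a homeomorphism $h'$ such that $|fh'-f|\le\epsilon/4$. Part (a), applied to $fh'$, gives a diffeomorphism that equals $\varphi$ on $A_1$ and is within $\epsilon/2$ of $f$.

To obtain a uniform bound, note that the pairs $(f,\varphi)$ form a totally bounded subset of $C(\overline{B(0,3)})\times C^1(A_1)$. Choose a finite $\eta$-net among them. For each member $(f_0,\varphi_0)$, fix a diffeomorphism $\psi_0$ as just constructed. For $(f,\varphi)$ within $\eta$ of $(f_0,\varphi_0)$, set $\psi=\psi_0+\chi(\varphi-\varphi_0)$. On $A_1$ we have $\psi_0=\varphi_0$. If $\eta$ is small in terms of $M$, $\chi$ and $\epsilon$, then $|(D\psi)^{-1}|\le2M$ on $A_1$ and $|\psi-f|\le\epsilon$ on $B(0,3)$. Outside $A_1$ we have $\psi=\psi_0$. So $\psi$ is a proper local diffeomorphism, and it equals $\varphi$ on $A_0$. Since the net is finite, $\psi$ is $M'$-regular on $B(0,3)$ with a uniform $M'$.
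\end{proof}

\begin{lemma}[extension]\label{lem:ext}
Lemma~\ref{lem:localext} holds for arbitrary sets $A\subset\R^d$, with an $M'$-regular diffeomorphism $\psi$ of $\R^d$.
\end{lemma}

\begin{proof}
The balls $B(z,1)$, $z\in\mathbb Z^d$, cover $\R^d$. Let $Z_1,\dots,Z_q$, $q=5^d$, be the residue classes of $\mathbb Z^d$ modulo $5$. Put $s_i=4^{-i}s$, $E_0=A$ and $E_i=E_{i-1}\cup\bigcup_{z\in Z_i}B(z,1)$. Let $\delta_q=\min\{\epsilon,1/(4L)\}$. Going backward, choose $\delta_{i-1}\le\delta_i$ from Lemma~\ref{lem:localext} for the margin $s_i$ and the accuracy $\delta_i$. Set $\delta=\delta_0$.

Starting from $\varphi_0=\varphi$, we construct injective $M_i$-regular maps $\varphi_i$ on $E_i^{+s_i}$ with $|\varphi_i-f|\le\delta_i$. For $z\in Z_i$, Lemma~\ref{lem:localext} gives a map $\psi_z$ on $B(z,3)$ that equals $\varphi_{i-1}$ on $E_{i-1}^{+s_i}\cap B(z,3)$. Set $\varphi_i=\varphi_{i-1}$ on $E_{i-1}^{+s_i}$ and $\varphi_i=\psi_z$ on $B(z,1+s_i)$. These definitions agree on overlaps.

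If $\varphi_i(x)=\varphi_i(y)$, then $|x-y|\le2L\delta_i\le\frac12$. If one of the points lies in some $B(z,1+s_i)$, then $\varphi_i=\psi_z$ at both. Otherwise $\varphi_i=\varphi_{i-1}$ at both. In either case $x=y$. Finally, $\psi=\varphi_q$ is defined on $\R^d$, is proper, and equals $\varphi$ on $A$.
\end{proof}

\begin{lemma}[isotopy]\label{lem:iso}
There is $\delta_*=\delta_*(d)\in(0,1)$, and for each $M$ there is $M'$, such that the following holds. Let $h$ be an $M$-regular diffeomorphism of $\R^d$ with $|h-\id|\le\delta_*$ and $h=\id$ outside a set $S$. Then there is an $M'$-regular isotopy from $\id$ to $h$ that equals the identity outside $S^{+5}$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of $z\in\mathbb Z^d$ for which $B(z,2)$ meets $S$. Split it into residue classes $Z_1,\dots,Z_q$ modulo $5$. Put $E_0=\bigcup_{z\in\mathbb Z^d\setminus Z}B(z,1)$, define $E_i$ as in the previous proof, and let $s_i=4^{-i}$. Let $\delta_q=1/10$. Choose $\delta_{i-1}\le\delta_i$ from Lemma~\ref{lem:ext} for $L=1$, the margin $s_i$ and the accuracy $\delta_i$. Set $\delta_*=\delta_0$.

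We construct $M_i$-regular diffeomorphisms $h^i$ with $|h^i-\id|\le\delta_i$ and $h^i=h$ on $E_i^{+s_i}$, starting from $h^0=\id$. Let $R=\R^d\setminus\bigcup_{z\in Z_i}B(z,2)$. Define $\varphi=h$ on $E_i^{+2s_i}$ and $\varphi=h^{i-1}$ on $R^{+s_i}$. The overlap lies in $E_{i-1}^{+2s_i}$, where the two maps agree.

Two points with the same image under $\varphi$ are at most $1/5$ apart. If one lies in $B(z,3/2)$ for some $z\in Z_i$, neither lies in $R^{+s_i}$, and $\varphi=h$ at both. Otherwise $\varphi=h^{i-1}$ at both. So $\varphi$ is injective. Lemma~\ref{lem:ext} with $f=\id$ and $A=E_i^{+s_i}\cup R$ provides $h^i$.

We have $h^q=h$, so $h$ is the composition of the maps $(h^{i-1})^{-1}h^i$. Each of these is $M''$-regular, with $M''$ depending only on $M$, and is the identity outside the balls $B(z,2)$, $z\in Z_i$. The balls $B(z,9/4)$, $z\in Z_i$, are disjoint and lie in $S^{+5}$. It thus suffices to treat $M''$-regular diffeomorphisms that are the identity outside $B(0,2)$.

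These form a totally bounded set in $C^1$. Choose a finite $1/(2M'')$-net in it. By Proposition~\ref{prop:top}(c), each member is smoothly isotopic to the identity within $B(0,9/4)$. Every other element is joined to a member by linear interpolation, which is a regular isotopy with a uniform constant.
\end{proof}

\subsection{Smoothing on all scales}

\begin{proposition}\label{prop:smooth}
For $L\ge1$ there is $M=M(d,L)\ge L$ with the following property. Let $f$ be an $L$-bi-Lipschitz homeomorphism of $\R^d$ and let $r_0>0$. There is $F:\R^d\times[0,r_0]\to\R^d$ with $F(\cdot,0)=f$, piecewise smooth in $r>0$, such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item for $r>0$, $F(\cdot,r)$ is a diffeomorphism that is $M$-regular at scale $r$;
\item $|F(x,r)-F(x,r')|\le M|r-r'|$ and $|\partial_rD_xF(x,r)|\le M/r$;
\item if $a$ is affine and $|f-a|\le\vartheta r$ on $B(x,40r)$, with $r>0$ and $\vartheta\le1/M$, then $|D_xF(x,r)-Da|\le M\vartheta$;
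\item if $r>0$ and $f=\id$ on $B(x,40r)$, then $F(x,r)=x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Constants in this proof depend only on $d$ and $L$. Let $\epsilon=\delta_*/(2L)$, and take $\delta\le1/(4L)$ from Lemma~\ref{lem:ext} for $s=1$. Fix an even smooth probability density $\eta$ supported in $B(0,\delta/L)$. Let $r_k=2^{-k}r_0$ and $\varphi_k=f*r_k^{-d}\eta(\cdot/r_k)$. Then
\[
 |\varphi_k-f|\le\delta r_k,\qquad|D\varphi_k|\le L,\qquad|D^2\varphi_k|\le C/r_k .
\]
Suppose that $|f-a|\le\vartheta r_k$ on $B(x,20r_k)$ for an affine map $a$. Then $|Da\,\xi|\ge(L^{-1}-\vartheta)|\xi|$ for all $\xi$. Since convolution with $\eta$ preserves affine maps,
\begin{equation}\label{eq:moll}
 |\varphi_l-a|\le\vartheta r_k,\qquad|D\varphi_l-Da|\le C\vartheta\qquad\text{on }B(x,19r_k),\quad l\in\{k,k+1\}.
\end{equation}
Let $E_k$ be the set of $x$ for which such an $a$ exists with $\vartheta=\theta$, where $\theta=\theta(d,L)>0$ is small.

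For $x\in E_k$, the map $\varphi_k$ is $2L$-bi-Lipschitz on $B(x,19r_k)$. Points with the same image under $\varphi_k$ are at most $2L\delta r_k\le r_k/2$ apart. Hence $\varphi_k$ is injective and regular at scale $r_k$ on $E_k^{+18r_k}$. Lemma~\ref{lem:ext}, applied at scale $r_k$, gives diffeomorphisms $F_k$ that are $C$-regular at scale $r_k$, with
\[
 |F_k-f|\le\epsilon r_k,\qquad F_k=\varphi_k\quad\text{on }E_k^{+17r_k}.
\]

We now join $F_k$ to $F_{k+1}$. Let $E=E_k\cap E_{k+1}$. Take a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ on $E^{+7r_k}$, vanishes outside $E^{+8r_k}$, and satisfies $r_k|\nabla\chi|+r_k^2|D^2\chi|\le C$. Put $H_t=F_k+t\chi(F_{k+1}-F_k)$. On $E^{+8r_k}$ we have $F_k=\varphi_k$ and $F_{k+1}=\varphi_{k+1}$, so \eqref{eq:moll} gives $|DH_t-D\varphi_k|\le C\theta$ there. For small $\theta$, $H_t$ is therefore a $C$-regular isotopy at scale $r_k$.

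The diffeomorphism $h=H_1^{-1}F_{k+1}$ is the identity on $E^{+7r_k}$. Both $H_1$ and $F_{k+1}$ are within $\epsilon r_k$ of $f$. Thus $|fh-f|\le2\epsilon r_k$, and so $|h-\id|\le\delta_*r_k$. Lemma~\ref{lem:iso} gives a $C$-regular isotopy $h_t$ at scale $r_k$ from $\id$ to $h$, equal to the identity on $E^{+r_k}$.

As $r$ decreases from $r_k$ to $r_{k+1}$, let $F(\cdot,r)$ follow first $H_t$ and then $H_1h_t$, at constant speed. This gives (i) and (ii). On $E^{+r_k}$, the map $F(\cdot,r)$ is a convex combination of $\varphi_k$ and $\varphi_{k+1}$ with coefficients depending only on $r$. If $M\ge2/\theta$, the assumption of (iii) implies $x\in E$. So (iii) follows from \eqref{eq:moll}. The case $a=\id$, $\vartheta=0$ gives (iv).
\end{proof}

\section{Reachability of bi-Lipschitz transformations}\label{sec:main}

Let $f\in\mathcal B(K,L)$, take $M$ from Proposition~\ref{prop:smooth}, and put $\ell=1/(16M^2)$. Fix $r_0=r_0(\Omega,K,L)>0$ such that the closure $K'$ of $K^{+(42+1/\ell)r_0}$ lies in $\Omega$. Let $F$ be given by Proposition~\ref{prop:smooth} and write $F_0=F(\cdot,r_0)$. We pass from $F_0$ to $f$ by lowering the scale $r$ at a rate that depends on the position.

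\subsection{A stopping time construction}

Let $r_k=2^{-k}r_0$. We call the half-open cubes of the grid $r_0\mathbb Z^d$ that meet $K^{+40r_0}$ the \emph{top cubes}. Let $\mathcal Q$ consist of these cubes and all their dyadic subcubes. For $Q\in\mathcal Q$, denote the side length by $r_Q$ and the mean of $Df$ over $Q$ by $A_Q$. Given $\vartheta>0$, we call $Q$ \emph{rough} if no affine map $a$ satisfies $|f-a|\le\vartheta r_Q$ on $Q^{+40r_Q}$. We use the following standard consequence of Dorronsoro's theorem for Lipschitz maps.

\begin{proposition}[{cf.\ \cite{Dorronsoro}, \cite[Part IV, Ch.~2]{DS}}]\label{prop:dorr}
For every $R\in\mathcal Q$, the rough cubes $Q\subset R$ satisfy $\sum_Q|Q|\le C(d,L,\vartheta)|R|$.
\end{proposition}

\begin{lemma}\label{lem:scales}
There are $\ell$-Lipschitz functions $r_0\ge\tau_0\ge\tau_1\ge\dots\ge0$ that vanish outside $K'$, with $\tau_0=r_0$ on $K^{+40r_0}$, such that
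\begin{gather}
 |\{\tau_m>0\}|\le C|\Omega|\eu^{-m/C},\label{eq:decay}\\
 |D_xF(x,\tau_m(x))-D_xF(x,\tau_{m+1}(x))|\le\frac1{8M}\qquad\text{for a.e. }x.\label{eq:step}
\end{gather}
Here $C=C(d,L)$ and $D_xF(\cdot,0)=Df$.
\end{lemma}

\begin{proof}
\emph{Step 1: marked cubes.} Let $Q$ be a cube that is not rough, with approximating affine map $a$. The divergence theorem gives $|A_Q-Da|\le C_d\vartheta$. By Proposition~\ref{prop:smooth}(iii), we can fix $\vartheta=\vartheta(d,L)\le1/(32M)$ such that, for every such cube,
\begin{equation}\label{eq:nonrough}
 |D_xF(x,r)-A_Q|\le\frac1{32M}\qquad\text{for }x\in Q,\ r\in[r_Q/2,r_Q].
\end{equation}
We mark cubes in order of decreasing size. All top cubes are marked. Any other cube $Q$ has a smallest marked strict ancestor $Q^*$. We mark $Q$ if it is rough or if $|A_Q-A_{Q^*}|>\vartheta$. We claim that
\begin{equation}\label{eq:packing}
 \sum_{Q\subset R\text{ marked}}|Q|\le C|R|\qquad\text{for all }R\in\mathcal Q .
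\end{equation}
By passing to the maximal marked subcubes, we may assume that $R$ is marked. Let $e(Q)=\int_Q\|Df-A_Q\|^2\dd x$, with the Frobenius norm. For every marked cube $S$,
\[
 e(S)\ge\sum_{Q\text{ marked},\ Q^*=S}\big(e(Q)+|Q|\,\|A_Q-A_S\|^2\big).
\]
Iterating this from $S=R$ bounds the sum of $|Q|\,\|A_Q-A_{Q^*}\|^2$ over all marked $Q\subsetneq R$ by $e(R)\le dL^2|R|$. This controls the marked cubes that are not rough. Proposition~\ref{prop:dorr} controls the others.

\emph{Step 2: the functions $\tau_m$.} Fix an integer $n\ge8M^2$, and put $t_Q(x)=(r_Q-\ell\dist(x,Q))^+$. Let $\tau_m(x)$ be the $(m+1)$-st largest of the numbers
\begin{equation}\label{eq:values}
 \frac{i}{2n}\,t_Q(x),\qquad Q\text{ marked},\quad i=n,\dots,2n,
\end{equation}
counted with multiplicity, or zero if fewer than $m+1$ are positive. Only finitely many exceed any positive threshold, so this is well defined. As a supremum of minima of $m+1$ functions that are $\ell$-Lipschitz, $\tau_m$ is $\ell$-Lipschitz. It vanishes outside $K'$, and $\tau_0=r_0$ on the top cubes.

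\emph{Step 3: proof of \eqref{eq:decay}.} Let $\nu(x)$ be the number of marked $Q$ with $t_Q(x)>0$. For $p\in\mathbb N$,
\[
 \int\nu^p\dd x\le p!\sum\big|\{t_{Q_1}>0\}\cap\dots\cap\{t_{Q_p}>0\}\big|,
\]
where the sum runs over marked cubes with $r_{Q_1}\ge\dots\ge r_{Q_p}$. Each term is at most $C|Q_p|$. Given $Q_i$, the cubes $Q_{i+1}$ that occur in nonzero terms lie in a bounded number of cubes of $\mathcal Q$ with side length $r_{Q_i}$. By \eqref{eq:packing}, their total volume is at most $C|Q_i|$. Summing successively gives $\int\nu^p\dd x\le p!\,C^p|\Omega|$, and so $\int(\eu^{\nu/(2C)}-1)\dd x\le|\Omega|$. Since $\tau_m(x)>0$ implies $(n+1)\nu(x)\ge m+1$, we obtain \eqref{eq:decay}.

\emph{Step 4: proof of \eqref{eq:step}.} Outside the top cubes, $D_xF(x,r)$ is the identity matrix for all $r$, by Proposition~\ref{prop:smooth}(iii). Let $x$ be a Lebesgue point of $Df$ in a top cube, and let $Q_k\ni x$ be the cube of side length $r_k$. We may assume that $J=(\tau_{m+1}(x),\tau_m(x))$ is nonempty. It contains none of the numbers \eqref{eq:values}.

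Suppose that $J$ meets $[r_{k+1},r_k]$ for some marked $Q_k$. Since $t_{Q_k}(x)=r_k$, the interval $J$ lies between two consecutive numbers $ir_k/(2n)$. Proposition~\ref{prop:smooth}(ii) then bounds the left-hand side of \eqref{eq:step} by $M/n\le1/(8M)$.

Otherwise, the cubes $Q_k$ for which $[r_{k+1},r_k]$ meets $J$ are consecutive and unmarked. They have the same smallest marked ancestor $S$. By \eqref{eq:nonrough}, $|D_xF(x,r)-A_S|\le1/(16M)$ for all $r\in J$. This extends to positive endpoints of $J$ by continuity, and to the endpoint $0$ because $A_{Q_k}\to Df(x)$. Again \eqref{eq:step} follows.
\end{proof}

\subsection{Verification of the properties}

\begin{lemma}\label{lem:verify}
There is a field $u$ with $U_\infty=fF_0^{-1}$ that satisfies \ref{p1}--\ref{p3} for the set $K'$ and a constant depending only on $\Omega$ and $L$.
\end{lemma}

\begin{proof}
Put $f_m(x)=F(x,\tau_m(x))$. By Proposition~\ref{prop:smooth}(iv), $f_m=\id$ outside $K^{+40r_0}$ and $f_0=F_0$. By (i) and (ii) of that proposition,
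\[
 (M^{-1}-M\ell)|x-y|\le|f_m(x)-f_m(y)|\le(M+M\ell)|x-y|.
\]
Moreover, $|f_m(y)-F(y,\tau_m(x))|\le M\ell|x-y|$, which shows that $|Df_m(x)-D_xF(x,\tau_m(x))|\le M\ell$ for a.e.\ $x$. Together with \eqref{eq:step}, this gives $\Lip(f_{m+1}-f_m)\le1/(4M)$.

Define $f_t$ for real $t\ge0$ by linear interpolation. These maps are $2M$-bi-Lipschitz, and they are onto by invariance of domain. Let
\[
 u(t,\cdot)=(f_{m+1}-f_m)\circ f_t^{-1}\qquad\text{for }t\in[m,m+1).
\]
Then $\Lip(u)\le\frac12$ and $U_t=f_tF_0^{-1}$. The transition maps $f_tf_s^{-1}$ are $4M^2$-bi-Lipschitz. This proves \ref{p1} and \ref{p2}.

Let $t\ge m$ and $y=f_t(x)$. Both $|u(t,y)|$ and $|y-f(x)|$ are at most $M\tau_m(x)$. Hence $|f^{-1}(y)-x|\le LM\tau_m(x)$. As $\ell LM\le1/16$, it follows that $\tau_m(f^{-1}(y))\ge\tau_m(x)/2$. So $|u(t,\cdot)|$ is bounded by the $1$-Lipschitz function $\rho_m=2M\tau_m\circ f^{-1}$. This function vanishes outside $f(K')=K'$, and \eqref{eq:decay} gives \ref{p3}. Finally, $\tau_m\to0$ uniformly by \eqref{eq:sup}, so $f_t\to f$.
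\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:verify} and Theorem~\ref{thm:framework}, $fF_0^{-1}\in\mathcal G_\gamma$ with $\gamma=\gamma(\Omega,K,L)$. In view of \eqref{eq:group}, it remains to generate $F_0$ by a field with compact support in $\Omega$ and a uniform Lipschitz bound.

Let $f^t$ be a path of homeomorphisms from $\id$ to $f$ that equal the identity outside a compact set $K_1$, where $K'\subset K_1\subset\Omega$. Choose $r>0$ with $K_1^{+7r}\subset\Omega$. Take a partition $0=t_0<\dots<t_q=1$, and approximate $f^{t_i}$ uniformly by diffeomorphisms $\psi_i$ that equal the identity outside $K_1^{+r}$. This is possible by Proposition~\ref{prop:top}(a), and we can take $\psi_0=\id$ and $\psi_q=F(\cdot,r')$ with small $r'>0$.

The inverses of the $f^t$ are uniformly equicontinuous. For a fine partition and close approximations, we therefore have $|\psi_{i-1}^{-1}\psi_i-\id|\le\delta_*r$. Lemma~\ref{lem:iso} at scale $r$ joins $\id$ to $\psi_q$ by a regular isotopy with compact support in $\Omega$, and $F$ joins $\psi_q$ to $F_0$. Thus $F_0$ is generated by some Lipschitz field with compact support in $\Omega$.

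As $f$ ranges over $\mathcal B(K,L)$, the maps $F_0$ are $M$-regular at scale $r_0$ and equal the identity outside $K'$. Choose a finite $1/(2M)$-net in $C^1$ among them, and fix a generating field for each member. Every $F_0$ is joined to a member by linear interpolation, whose velocity field is $1$-Lipschitz and vanishes outside $K'$. This gives the uniform bound.
\end{proof}

\section{Insufficiency of smaller control spaces}\label{sec:sharp}

Both examples use the logarithmic spiral, a standard test case in this subject \cite{John,FH}. It is the bi-Lipschitz map of $\mathbb C=\R^2$ given by
\[
 \Sigma(\zeta)=\zeta\exp\big(i\ln^+(1/|\zeta|)\big),\qquad\Sigma(0)=0 .
\]
The assertions are invariant under similarities, so we may assume $B(0,4)\subset\Omega$. The maps below have compact support in this ball and hence belong to some $\mathcal B(K,L)$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\,\textup{(i)}]
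Let $f=\Sigma=X_1^b$. For $r>0$, put $y_r(t)=X_t^b(r)-X_t^b(0)\in\mathbb C\setminus\{0\}$. The change of its argument over $[0,1]$ is continuous in $r$, vanishes for large $r$, and equals $\ln^+(1/r)$ modulo $2\pi$. So it equals $\ln^+(1/r)$.

Let $\delta_r=\max_t|y_r(t)|$, which tends to zero with $r$. For small $r$ define
\[
 \omega_r(t)=\sup_{0<|x-y|\le\delta_r}\frac{|b(t,x)-b(t,y)|}{|x-y|\ln(1/|x-y|)} .
\]
By \eqref{eq:loglip}, $\omega_r(t)\le C\|Db(t,\cdot)\|_{L_{\exp}}$ and $\limsup_{r\to0}\omega_r(t)\le C_d\gamma$ for a.e.\ $t$. With $\lambda(t)=\ln(1/|y_r(t)|)$, the derivatives of both $\lambda$ and $\arg y_r$ are bounded in modulus by $\omega_r\lambda$. Gr\"onwall's inequality gives
\[
 \ln(1/r)\le\int_0^1\omega_r\lambda\dd t\le\ln(1/r)\Big(\exp\int_0^1\omega_r\dd t-1\Big).
\]
So $\int_0^1\omega_r\dd t\ge\ln2$. Fatou's lemma, with the integrable majorant above, yields $C_d\gamma\ge\ln2$.
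\end{proof}

In three dimensions two points have no winding number. We use instead the winding of a point around a curve.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\,\textup{(ii)}]
Let $\Gamma$ be a circle of radius $2$ about the origin, parametrized by arc length as $c(s)$. On the solid torus of points within distance $1$ of $\Gamma$, use coordinates $(s,\zeta)$, where $\zeta$ ranges over the unit disk in the meridian plane. Let $f(s,\zeta)=(s,\Sigma(\zeta))$ there, and let $f=\id$ elsewhere. This map is bi-Lipschitz and fixes $\Gamma$ pointwise.

Suppose that $f=X_1^b$ with $b\in L^1((0,1),W_0^{1,\infty}(\Omega)^3)$. After a change of time, $b$ is a Lipschitz field, so the maps $X_t^b$ are uniformly bi-Lipschitz. For $x\notin\Gamma$ put
\[
 y(t,s)=X_t^b(c(s))-X_t^b(x),\qquad\Theta(x)=\int_0^1\!\!\int_0^{4\pi}\frac{\det(y,\partial_ty,\partial_sy)}{|y|^3}\dd s\dd t .
\]
This is the signed area swept out on the unit sphere by the Lipschitz map $y/|y|$. It is continuous in $x$ by dominated convergence.

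Let $\omega(x)\in\R/4\pi\mathbb Z$ be the solid angle under which $\Gamma$ is seen from $x$. Closing the swept cylinder with two caps gives a map of integer degree. Hence $\Theta(x)=\pm(\omega(f(x))-\omega(x))$ modulo $4\pi$, with a fixed sign. Along a closed curve, a lift of $\omega$ changes by $\pm4\pi$ times the linking number with $\Gamma$.

Fix $s_0$ and let $x_r$ be the point with coordinates $(s_0,r)$. For $r=\eu^{-2\pi n}$, the segment from $x_1$ to $x_r$ and its image under $f$ have the same endpoints. Together they link $\Gamma$ exactly $n$ times. Therefore
\begin{equation}\label{eq:link}
 |\Theta(x_r)-\Theta(x_1)|=2\ln(1/r)\qquad\text{for }r=\eu^{-2\pi n},\ n\in\mathbb N .
\end{equation}

The function $e(t,s)=\partial_sX_t^b(c(s))$ is bounded. By Fubini's theorem, we can choose $s_0$ to be a Lebesgue point of $e(t,\cdot)$ for a.e.\ $t$. Put $y_0=X_t^b(c(s))-X_t^b(c(s_0))$. For $x=x_r$ and $|s-s_0|\le2\pi$, we have $|\partial_ty|\le C|y|$, $|y-y_0|\le Cr$ and $|y|\ge(r+|s-s_0|)/C$. Thus
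\begin{equation}\label{eq:theta}
 |\Theta(x_r)|\le C+C\int_0^1\!\!\int_{|s-s_0|\le2\pi}\frac{|y_0\times e|}{(r+|s-s_0|)^2}\dd s\dd t .
\end{equation}
For a.e.\ $t$ we have $y_0=(s-s_0)e(t,s_0)+o(|s-s_0|)$. The Lebesgue point property and dominated convergence give
\[
 \int_0^1\!\!\int_{|s-s_0|\le h}|y_0\times e|\dd s\dd t=o(h^2)\qquad\text{as }h\to0 .
\]
Splitting \eqref{eq:theta} into dyadic ranges of $|s-s_0|$ yields $\Theta(x_r)=o(\ln(1/r))$. This contradicts \eqref{eq:link}.
\end{proof}

\section{Consequences for registration and factorization}\label{sec:consequences}

\subsection{Exact matching}

The relaxed regularization term of \cite{HC} is
\[
 \Psi_\gamma(v)=\sum_{j=1}^d\sum_\pm\Big(E_\gamma(\pm v_j)+\sum_{i=1}^dE_\gamma(\pm\partial_iv_j)\Big),\qquad E_\gamma(h)=\gamma\ln\Big(\frac1{|\Omega|}\int_\Omega\eu^{h/\gamma}\dd x\Big).
\]
By Jensen's inequality it is nonincreasing in $\gamma$. We use two facts from \cite[Sec.~5]{HC}, which hold in particular for fields in $L^\infty((0,T),W_0^{1,\exp}(\Omega)^d)$. First, \eqref{eq:transport} has a unique bounded weak solution for each $\phi_0\in L^\infty(\Omega)$. Second, solutions converge in $C([0,T],L^1(\Omega))$ if the fields and their divergences converge in $L^1$, and the initial values are uniformly bounded and converge in $L^1$.

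\begin{corollary}\label{cor:reg}
Let $f\in\mathcal B(K,L)$ and $T>0$. There is $b\in L^\infty((0,T),W_0^{1,\exp}(\Omega)^d)$ such that, for every $\phi_0\in L^\infty(\Omega)$, the solution of \eqref{eq:transport} satisfies $\phi(T,\cdot)=\phi_0\circ f^{-1}$. Moreover,
\[
 \int_0^T\Psi_\gamma(b(t,\cdot))\dd t\le C(\Omega,K,L)\qquad\text{whenever }\gamma T\ge\gamma_0 .
\]
\end{corollary}

\begin{proof}
Let $\bar b\in\mathcal V_{\gamma_0}$ generate $f$ and put $b(t,\cdot)=T^{-1}\bar b(t/T,\cdot)$. By \eqref{eq:V}, each derivative term in $\Psi_{\gamma_0/T}(b(t,\cdot))$ is at most $\gamma_0T^{-1}\ln2$. By \eqref{eq:loglip}, each remaining term is at most $C(\Omega)\gamma_0/T$. This proves the bound.

Let $\phi_0\in C(\overline\Omega)$. For the spatial mollifications of $b$, the solution is $\phi_0$ composed with the inverse flow. These flows converge uniformly, so stability gives $\phi(T,\cdot)=\phi_0\circ f^{-1}$. For general $\phi_0$, approximate by uniformly bounded continuous functions in $L^1$. The claim follows from stability, since composition with $f^{-1}$ is continuous on $L^1(\Omega)$.
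\end{proof}

\begin{remark}
In the plane, a lower bound on $\gamma T$ is necessary for generating every $f\in\mathcal B(K,L)$ once this class contains the spiral. Suppose that $b\in L^1((0,T),W_0^{1,\exp}(\Omega)^2)$ generates the spiral and that $\Psi_\gamma(b(t,\cdot))<\infty$ for a.e.\ $t$. Then $\exp(|Db(t,\cdot)|/(4\gamma))$ is integrable by H\"older's inequality, and Theorem~\ref{thm:sharp}(i) gives $4\gamma T\ge c_0$. Corollary~\ref{cor:reg} concerns $\Psi_\gamma$ only. It gives no bound on the additional $H^{1+\sigma}$ term used in \cite{HC}.
\end{remark}

\subsection{Factorization with integral bounds}

\begin{corollary}\label{cor:factor}
Let $f\in\mathcal B(K,L)$ and let $n\ge4d\gamma_0$ be an integer. Then $f=g_n\cdots g_1$, where the $g_i$ are homeomorphisms with compact support in $\Omega$, and each $g\in\{g_i,g_i^{-1}\}$ is weakly differentiable with
\[
 \frac1{|\Omega|}\int_\Omega\big(1+|Dg-\mathrm{Id}|\big)^{n/(2\gamma_0)}\dd x\le2 .
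\]
In particular, $|\{|Dg-\mathrm{Id}|>\epsilon\}|\le2|\Omega|(1+\epsilon)^{-n/(2\gamma_0)}$ for every $\epsilon>0$.
\end{corollary}

\begin{proof}
Let $b\in\mathcal V_{\gamma_0}$ generate $f$, and let $g_i$ be its transition map over $J=[\frac{i-1}n,\frac in]$. The estimate follows from a known argument that goes back to Cruzeiro \cite{Cruzeiro}; see also \cite{ANS}. By Jensen's inequality, fine spatial mollifications of $b$ stay in $\mathcal V_{\gamma_0}$. By convergence of the flows and lower semicontinuity, we may thus assume that $b$ is smooth in $x$ with bounded derivatives.

Let $p=n/(2\gamma_0)\ge2d$ and $X_{s,t}=X_t^b(X_s^b)^{-1}$. For $s\in J$ put
\[
 Y_s(x)=\int_J|Db(t,X_{s,t}(x))|\dd t,\qquad S=\sup_{s\in J}\frac1{|\Omega|}\int_\Omega\eu^{pY_s}\dd x<\infty .
\]
Gr\"onwall's inequality gives $1+|DX_{s,t}-\mathrm{Id}|\le\eu^{Y_s}$ for $s,t\in J$. In particular, $\det DX_{t,s}\le\eu^{pY_t/2}$. Jensen's inequality, a change of variables and the Cauchy--Schwarz inequality yield
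\[
 \frac1{|\Omega|}\int_\Omega\eu^{pY_s}\dd x\le\frac n{|\Omega|}\int_J\int_\Omega\exp\Big(\frac{|Db(t,y)|}{2\gamma_0}\Big)\eu^{pY_t(y)/2}\dd y\dd t\le\sqrt{2S}.
\]
Hence $S\le2$.
\end{proof}

\section{Conclusion}

In two and three dimensions, time-dependent $W^{1,\exp}$ fields generate every bi-Lipschitz transformation that is compactly isotopic to the identity, and Lipschitz fields do not. Passing to $W^{1,\exp}$ thus supplies bi-Lipschitz transformations that the unrelaxed control space misses.

Three questions are left open. The first is the optimal Orlicz class for $d=3$. The second concerns transformations that fix only $\partial\Omega$. For convex $\Omega$, Theorem~\ref{thm:main} generates them within any convex neighborhood of $\overline\Omega$, but the field need not vanish on $\partial\Omega$. The third is the bi-Lipschitz factorization problem itself: we do not show that the intermediate maps of our flows, or the factors in Corollary~\ref{cor:factor}, are bi-Lipschitz.

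\end{document}
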